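\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mc}{\mathcal}
\newcommand{\bd}{\mathbf}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Foresight Can Force the Chromatic Rate\\ in Resilient Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le Treust and Lasaulce proposed a rate for compressing the action profiles of a game when one player may deviate and the decoder has side information. It is a conditional entropy plus the logarithm of a chromatic number. We study how far deterministic codes of length $n$ can improve on it when the deviator learns the monitoring noise and the other players' actions about $\alpha n$ stages in advance. The noise is drawn independently for each action profile. For every source, the optimal rate lies between a worst-case conditional entropy $H^\star$ and $H^\star+\alpha\log A$, where $A$ is the largest number of actions of a player. We construct two-player sources whose optimal rate is affine in $\alpha$, up to an arbitrarily small error. At $\alpha=0$ their chromatic term, however large, can be replaced by about one bit. At $\alpha=1$ the chromatic rate is exactly optimal for them: a code that saves $j$ bits in total is correct with probability at most $2^{-j}$ against some deviation. The converse rests on a percolation comparison.
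\end{abstract}

\section{Introduction}

Slepian and Wolf \cite{SW} showed that a memoryless source $\bd{x}$ can be described with $H(\bd{x}|\bd{y})$ bits per sample to a decoder that observes $\bd{y}$, if a vanishing error probability is allowed. When no error is allowed, Witsenhausen \cite{Wit} showed that the rate is governed by chromatic numbers, and it can be much larger. Sources controlled by an adversary lie between these two problems. Ahlswede \cite{Ahl} proved that worst-case conditional entropies remain optimal for arbitrarily varying correlated sources that satisfy an entropy positiveness condition. Le Treust and Lasaulce \cite{LL1,LL2} studied a class from game theory in which this condition can fail: the source is an action profile, and one player may deviate. Their code colors the deviator's actions, so its rate contains a chromatic number although errors are allowed. We ask whether such a term is ever needed.

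The answer depends on how early the deviator learns the randomness of the game. In Berger's source coding game \cite{Ber}, an adversary switches among several random subsources. Palaiyanur, Chang and Sahai \cite{PCS} let this adversary see the subsource outputs before switching. They found that, without side information, seeing the whole future gives the same rate as seeing the current stage. Players who know future random states also appear in repeated games \cite{GHN}. We bring this kind of adversary, which is stronger than that of \cite{LL1}, into resilient source coding. With side information and deterministic codes, the future turns out to matter.

Our main contribution is a lower bound. For an explicit family of sources, full foresight makes the rate of \cite{LL1} exactly optimal, while the worst-case conditional entropy is smaller by an arbitrarily large amount. For the same family we determine the rate for every amount of foresight, up to an error that can be made arbitrarily small. We also prove that, for every source, each stage of foresight costs at most $\log A$ bits to first order, and that this coefficient is asymptotically sharp. To our knowledge, these are the first examples in which the optimal rate of a memoryless source coding game depends on how far beyond the current stage the adversary can see.

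\section{Main technical results}

\subsection{Definitions and closest existing results}

All alphabets are finite, $\log$ is in base two, and $h$ is the binary entropy function. A \emph{source} consists of players $k\in\{1,\dots,K\}$, action sets $\mc{X}_k$, prescribed mixed actions $P_k\in\Delta(\mc{X}_k)$, and a monitoring channel $W:\mc{X}\to\Delta(\mc{Y})$, where $\mc{X}=\prod_k\mc{X}_k$. The subscript $-k$ refers to the players other than $k$. We put $A=\max_k|\mc{X}_k|$.

The randomness of stage $t$ is a \emph{draw} $\omega_t=(v_t,z_t)$ from a finite set $\Omega$. The profile $v_t$ of planned actions has law $\bigotimes_kP_k$. The table $z_t$ has one entry $z_t(x)\sim W(\cdot|x)$ for each $x\in\mc{X}$, which is the signal produced if $x$ is played. All planned actions and table entries are independent, within and across stages.

\begin{definition}
In a \emph{deviation with foresight} $\ell\ge1$, one player $k$ chooses each action $a_t$ as a possibly randomized function of the draws up to stage $t+\ell-1$. The profile and the signal are
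\[
x_t=(a_t,v_{t,-k}),\qquad y_t=z_t(x_t).
\]
\end{definition}

\begin{definition}
An $(n,M)$-code is a pair of deterministic maps $f:\mc{X}^n\to\{1,\dots,M\}$ and $g:\{1,\dots,M\}\times\mc{Y}^n\to\mc{X}^n$. Its error probability $P_e(\ell)$ is the maximum of
\[
\Pr[\,g(f(\bd{x}^n),\bd{y}^n)\ne\bd{x}^n\,]
\]
over all players and all deviations with foresight $\ell$. Fix integers $1\le\ell_n\le n$ with $\ell_n/n\to\alpha$. The \emph{optimal rate} $R(\alpha)$ is the infimum of $\limsup_n\frac1n\log M$ over sequences of codes with $P_e(\ell_n)\to0$.
\end{definition}

Our bounds hold for every such sequence $(\ell_n)$, and we write $\ell$ for $\ell_n$. A randomized deviation is a mixture of deterministic ones, so it suffices to consider the latter when bounding $P_e(\ell)$ from above.

The \emph{confusability graph} $G$ joins two profiles if some signal has positive probability under both. Its strong power $G^s$ joins two distinct sequences of length $s$ that are equal or adjacent in every coordinate. Witsenhausen's rate is
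\[
R_W(G)=\lim_s\tfrac1s\log\chi(G^s)=\inf_s\tfrac1s\log\chi(G^s).
\]
The graph $\mc{G}_k$ of \cite{LL1} joins $a,a'\in\mc{X}_k$ if $(a,x_{-k})$ and $(a',x_{-k})$ are adjacent in $G$ for some $x_{-k}$ in the support of $P_{-k}$. The \emph{chromatic rate} is
\[
R_\chi=\max_k\Big[\max_{a\in\mc{X}_k}H(\bd{x}_{-k}|\bd{y}_a)+\log\chi(\mc{G}_k)\Big],
\]
where $\bd{x}_{-k}\sim P_{-k}$ and $\bd{y}_a$ is the signal produced by $(a,\bd{x}_{-k})$.

Theorem 4 of \cite{LL1} states, with a sketch of proof, that $R_\chi$ is optimal when the deviator uses a sequence of mixed actions fixed in advance. These are special cases of our deviations, in which the draws are ignored. A version of the achievability part is proved in \cite{LL2}. The one-step and full lookahead of \cite[Theorem 3.1]{PCS} correspond to $\ell=1$ and $\ell=n$.

\subsection{New results}

\begin{theorem}\label{th:main}
Let $q\ge3$ be a prime power, and let $r\ge1$ and $m\ge\ln(8q)$ be integers. Put
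\[
\eta=h(4qe^{-m})+4qe^{-m}\log q .
\]
The two-player source $\mathsf{L}(q,r,m)$ described below has $R_\chi=\log r+\log q$ and the following properties.
\begin{enumerate}
\item For $1\le\ell\le n$, every $(n,M)$-code satisfies
\begin{equation}\label{eq:finite}
1-P_e(\ell)\le\frac{M}{r^n\,2^{n-\ell}\,q^{\ell}}.
\end{equation}
\item $R(1)=R_\chi$.
\item For every $\alpha\in[0,1]$,
\[
0\le R(\alpha)-\big[\log r+(1-\alpha)+\alpha\log q\big]\le\eta .
\]
\end{enumerate}
\end{theorem}

In $\mathsf{L}(q,r,m)$, player 1 has the actions $(i,c)\in\{0,1,\dots,m\}\times\F_q$ and is prescribed the pure action $(0,0)$. We call $i$ the \emph{row}. Player 2 has $r$ actions and is prescribed the uniform distribution. The law of the signal depends only on the action of player 1:
\begin{itemize}
\item For $i\ge1$, the action $(i,c)$ gives the signal $(i,\{c,c'\})$, where the \emph{decoy} $c'$ is uniform on $\F_q\setminus\{c\}$.
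\item For $c\ne0$, the action $(0,c)$ gives an erasure $*$ with probability $\theta$, and is revealed otherwise.
\item The action $(0,0)$ always gives $*$.
\end{itemize}
The parameter $\theta$ is defined by
\begin{equation}\label{eq:theta}
\pi=\Big(1-\frac1{q-1}\Big)^{mq},\quad (1-\theta)^{q-1}=\frac1{1+(q-1)\pi}.
\end{equation}
Each row $i\ge1$ is a random version of Orlitsky's league problem \cite{Orl}. Row $0$ is tuned to make part 2 an exact equality.

Since $\eta\to0$ as $m\to\infty$, part 3 with $\alpha=0$ shows that the optimality claim of \cite[Theorem 4]{LL1} is false as stated: the term $\log q$ can be replaced by $1+\eta$. Part 2 shows that, on the same source, no improvement survives full foresight.

The next two theorems concern general sources. Let $H_k^\star$ be the maximum of $H(\bd{x}|\bd{y})$ in a single stage, over all rules $\kappa(a|\omega)$ by which player $k$ may choose an action after seeing the draw. Let $H^\star=\max_kH_k^\star$.

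\begin{theorem}\label{th:ach}
For every source and every $\alpha\in[0,1]$,
\[
H^\star\le R(\alpha)\le H^\star+\alpha\log A .
\]
In particular, the optimal rate is $H^\star$ when $1\le\ell=o(n)$.
\end{theorem}

The coefficient $\log A$ is asymptotically sharp. Indeed, take $r=1$ and $m=\lceil3\ln q\rceil$ in Theorem \ref{th:main}. Then $A=O(q\log q)$, $H^\star=R(0)\le1+\eta$, and $\eta\to0$ as $q\to\infty$. Hence $(R(\alpha)-H^\star)/(\alpha\log A)\to1$ for each fixed $\alpha>0$.

For the general converse, let $p(x)$ be the smallest positive value of $W(\cdot|x)$. Declare each profile $x$ \emph{open} with probability $p(x)$, independently of the other profiles and of the planned profile $v$. Let $O$ be the set of open profiles.

\begin{definition}\label{def:reach}
A law $Q\in\Delta(\mc{X})$ is \emph{reachable by player $k$} if some randomized rule selects, from $(v,O)$, a profile $\bd{x}$ with law $Q$ such that $\bd{x}\in O$ and $\bd{x}_{-k}=v_{-k}$ almost surely.
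\end{definition}

Reachable laws exist exactly when, against each $x_{-k}$ in the support of $P_{-k}$, player $k$ has an action with a deterministic signal.

Let $T_\gamma^s$ be the set of sequences of length $s$ whose type is within $\gamma$ of $Q$ in total variation. Following \cite{CK}, put
\[
C(G,Q)=\lim_{\gamma\to0}\limsup_{s\to\infty}\tfrac1s\log\max_I|I|,
\]
where $I$ ranges over the subsets of $T_\gamma^s$ that are independent in $G^s$. Put $\bar H(G,Q)=H(Q)-C(G,Q)$. This is the complementary graph entropy \cite{Mar}.

\begin{theorem}\label{th:conv}
If $Q$ is reachable by player $k$, then
\[
R(\alpha)\ge(1-\alpha)H_k^\star+\alpha\bar H(G,Q).
\]
At every smaller rate, $P_e(\ell)\to1$.
\end{theorem}

A proper coloring of $G^n$ gives $R(1)\le R_W(G)$, and it is known that $R_W(G)=\max_Q\bar H(G,Q)$ \cite{Sim}. So whenever a maximizing $Q$ is reachable, vanishing error under full foresight costs exactly as much as zero error.

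\section{Proofs of the theorems}

\subsection{Achievability: Theorem \ref{th:ach}}

If the deviator applies an optimal rule $\kappa$ independently at each stage, the source is i.i.d., and the converse of \cite{SW} gives $R(\alpha)\ge H^\star$.

For the upper bound we use pairwise decoding, as is customary for maximal error \cite{CK}. We combine it with an additive form of sequential binning \cite{DCS}, run backward in time. The aim is that, before each block, only a bounded number of pairs of words can be confused in that block.

Fix $\delta>0$ and an integer $B$. Cut the stages into $B$ blocks of length $b=\lfloor n/B\rfloor$, and write $x^{(j)}$ for block $j$. The last $n-Bb$ profiles are sent uncoded, at a cost of $O(1)$ bits, and are ignored below. Put $N=\lceil2^{b(H^\star+2\delta)}\rceil$ and let $n$ be large.

\emph{Typical blocks.} For $y\in\mc{Y}^b$, let $\mc{T}(y)$ be the set of words in $\mc{X}^b$ whose empirical conditional entropy given $y$ is at most $H^\star+\delta$. Counting types gives $|\mc{T}(y)|\le N$.

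With probability tending to one, the empirical law of the draws in each block is within $o(1)$ of their true law. Whatever the actions are, let $\kappa$ be their empirical conditional law given the draws in the block. The joint type of profiles and signals is then within $o(1)$ of the one-stage law induced by $\kappa$. By uniform continuity of entropy,
\begin{equation}\label{eq:typ}
\Pr\big[\bd{x}^{(j)}\in\mc{T}(\bd{y}^{(j)})\text{ for all }j\big]\to1
\end{equation}
uniformly over deviations.

\emph{A coloring of the blocks.} Consider the draws of one block. For $u\in\mc{X}^b$ write $z(u)=(z_t(u_t))_t$. Let $E_k(u,u')$ be the event that $v_{t,-k}=u_{t,-k}$ throughout the block and
\[
W^b(z(u)|u')\ge W^b(z(u)|u).
\]
We claim that there are a map $\phi:\mc{X}^b\to\Z_N$ and a constant $\lambda<1$, independent of $b$, such that
\begin{equation}\label{eq:test}
\Pr[E_k(u,u')]\le\lambda^b
\end{equation}
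for every $k$ and all $u\ne u'$ with $\phi(u)=\phi(u')$.

If $P_{-k}$ is not a point mass, the probability is at most $(\max P_{-k})^b$ for any $\phi$. For each of the remaining players $k$, let $\mc{L}_k$ be the set of profiles in which the others play their prescribed pure actions. Call two profiles \emph{twins} if they have the same signal law. A class of twins in $\mc{L}_k$ has at most $2^{H^\star}$ members, since playing uniformly on it makes $H(\bd{x}|\bd{y})$ the logarithm of its size.

Choose $\gamma\in(0,\frac12)$ with $h(\gamma)+\gamma\log A\le\delta$. Join two words if they lie in a common $\mc{L}_k^b$ and are twins at all but at most $\gamma b$ positions. Greedy coloring of this graph uses at most $K2^{b(H^\star+\delta)}$ colors. Let $\phi(u)$ record this color and the set $\{k:u\in\mc{L}_k^b\}$. For large $b$ this takes at most $N$ values.

If $u\notin\mc{L}_k^b$, then $E_k(u,u')$ has probability zero. Otherwise $u'\in\mc{L}_k^b$ too, and $u,u'$ fail to be twins at more than $\gamma b$ positions. The Bhattacharyya bound gives
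\[
\Pr[E_k(u,u')]\le\prod_t\sum_y\sqrt{W(y|u_t)W(y|u'_t)}.
\]
Every factor is at most one, and the factors at those positions are at most a constant smaller than one. This proves \eqref{eq:test}.

\emph{The coding scheme.} Put $N_0=A^\ell|\mc{X}|^{2b}2^b$. For $1\le i\le B$, take a map
\[
\psi_i=(\psi_{0,i},\dots,\psi_{i-1,i}):\mc{X}^b\to\Z_{N_0}\times\Z_N^{i-1},
\]
to be chosen below. The message is $(\mu_0,\dots,\mu_B)$, where
\begin{align*}
\mu_0&=\sum_{i\ge1}\psi_{0,i}(x^{(i)}),\\
\mu_j&=\phi(x^{(j)})+\sum_{i>j}\psi_{j,i}(x^{(i)}),\qquad1\le j\le B.
\end{align*}
A \emph{candidate} is a sequence that gives the received message and whose $j$th block lies in $\mc{T}(y^{(j)})$ for every $j$. One candidate \emph{beats} another if it has strictly larger likelihood in the last block where they differ. The decoder outputs the candidate that beats all the others, if there is one.

\emph{Choice of the maps.} Suppose that the true sequence $x$ is a candidate and does not beat another candidate $x'$. Let $i$ be the last block where they differ, with values $u$ and $u'$, and put $\sigma=(i-1)b$. Equality of $\mu_i$ gives $\phi(u)=\phi(u')$. Moreover, $E_k(u,u')$ occurs in block $i$, where $k$ is the deviator.

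The \emph{context} consists of $k$, $i$, the draws $\omega_1,\dots,\omega_\sigma$ and the actions $a_t$ with $t\le\sigma-\ell$. It leaves at most $A^\ell$ possibilities for $(x^\sigma,y^\sigma)$. Each of them leaves at most $N^{i-1}$ possibilities for $x'^\sigma$. In the equalities of $\mu_0,\dots,\mu_{i-1}$, the terms from blocks after $i$ cancel. Therefore
\begin{equation}\label{eq:susp}
\psi_i(u)-\psi_i(u')\in D,
\end{equation}
where $D$ depends only on the context and on $\psi_1,\dots,\psi_{i-1}$, and $|D|\le A^\ell N^{i-1}$. The density of $D$ in its group is at most $|\mc{X}|^{-2b}2^{-b}$. Call an ordered pair of distinct words \emph{suspect} for the context if it satisfies \eqref{eq:susp}.

Choose all values of all the $\psi_i$ independently and uniformly. Fix an integer $L>B\log(|\Omega|A)$, a context, and $\psi_1,\dots,\psi_{i-1}$. If there are more than $4L^2$ suspect pairs, they involve more than $2L$ words. We can then list $L$ suspect pairs, each containing a word absent from the earlier ones. For a fixed list with this last property, the $L$ differences in \eqref{eq:susp} are independent and uniform. There are at most $|\mc{X}|^{2bL}$ lists, so the probability of more than $4L^2$ suspect pairs is at most $2^{-bL}$.

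There are at most $KB(|\Omega|A)^{Bb}$ contexts. For large $b$ we can therefore fix the maps so that every context has at most $4L^2$ suspect pairs.

\emph{Evaluation of the error and the rate.} Under a deterministic deviation, the context of block $i$ is a function of $\omega_1,\dots,\omega_\sigma$. It is thus independent of the draws of block $i$. By \eqref{eq:typ} and \eqref{eq:test},
\[
P_e(\ell)\le o(1)+4BL^2\lambda^b\to0 .
\]
The rate tends to $H^\star+2\delta+\alpha\log A+(2\log|\mc{X}|+1)/B$. Let $\delta\to0$ and $B\to\infty$. \hfill$\blacksquare$

\subsection{Converse: Theorem \ref{th:conv}}

If a code is too short, almost every source sequence has \emph{some} signal sequence on which the decoder errs. That signal sequence may be exponentially unlikely. The following lemma shows that the code cannot arrange these rare events so as to keep their union rare. It is a form of McDiarmid's percolation comparison \cite{McD}, and we include the short proof.

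\begin{lemma}\label{lem:perc}
Let $(\zeta_e)_{e\in\mc{E}}$ be finitely many independent random variables. Consider finitely many events, called boxes,
\[
\{\zeta_e\in Z_{j,e}\text{ for all }e\in I_j\},\qquad I_j\subseteq\mc{E},
\]
such that $\Pr[\zeta_e\in Z_{j,e}]\ge p_e$ whenever $e\in I_j$. Let $\mc{O}$ contain each $e$ independently with probability $p_e$. Then
\[
\Pr[\text{some box occurs}]\ge\Pr[I_j\subseteq\mc{O}\text{ for some }j].
\]
\end{lemma}

\begin{IEEEproof}
Take $\mc{O}$ independent of the $\zeta_e$. For $F\subseteq\mc{E}$, modify every box by replacing its requirement at each index $e\in F\cap I_j$ with the requirement $e\in\mc{O}$. Let $U_F$ be the union of the modified boxes. It suffices to show that $\Pr[U_F]\ge\Pr[U_{F\cup\{e\}}]$ for $e\notin F$.

Condition on all the variables with index other than $e$, and consider the boxes whose requirements at those indices hold. If there is none, both events fail. If one of them does not involve $e$, both events hold. Otherwise $U_F$ has conditional probability at least $p_e$, and $U_{F\cup\{e\}}$ has conditional probability exactly $p_e$.
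\end{IEEEproof}

\emph{The deviation.} Fix a code and a rule $\kappa(a|\omega)$. In the first $n-\ell$ stages, player $k$ applies $\kappa$ independently at each stage. Let $(\bar{\bd{x}},\bar{\bd{y}})$ be the resulting profiles and signals. They are independent of the last $\ell$ draws, which we renumber $1,\dots,\ell$.

Given $(\bar x,\bar y)$, call $x\in\mc{X}^\ell$ \emph{safe} if
\[
g(f(\bar xx),\bar yy)=\bar xx\quad\text{whenever }W^\ell(y|x)>0,
\]
where juxtaposition denotes concatenation. Let $S(\bar x,\bar y)$ be the set of safe sequences. For each unsafe $x$, fix a sequence $y(x)$ that violates this condition.

At stage $n-\ell+1$ the deviator knows all the remaining draws. He searches for an unsafe $x$ such that
\[
x_{t,-k}=v_{t,-k}\quad\text{and}\quad z_t(x_t)=y_t(x)\quad\text{for all }t.
\]
If he finds one, he plays it and the decoder errs.

\emph{Success of the search.} Condition on $(\bar x,\bar y)$ and on $v_1,\dots,v_\ell$. Apply Lemma \ref{lem:perc} to the table entries, giving the entry of a profile $x'$ the parameter $p(x')$. Use one box for each unsafe sequence that agrees with the planned actions of the other players.

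Let $O_1,\dots,O_\ell$ be independent copies of $O$, and average over the planned actions. The search succeeds with at least the probability that some unsafe $x$ satisfies $x_t\in O_t$ and $x_{t,-k}=v_{t,-k}$ for all $t$. The rule of Definition \ref{def:reach}, applied at each stage, gives a sequence with these two properties and with law $Q^\ell$. Hence
\begin{equation}\label{eq:safe}
1-P_e(\ell)\le\mathbb{E}\,Q^\ell\big(S(\bar{\bd{x}},\bar{\bd{y}})\big).
\end{equation}

\emph{Counting safe sequences.} Fix $\bar y$ and a message $\mu$. As $\bar x$ varies, the sets
\[
\{x\in S(\bar x,\bar y):f(\bar xx)=\mu\}
\]
are disjoint, and their union is independent in $G^\ell$. Otherwise there would be two distinct pairs $(\bar x,x)$ and $(\bar x',x')$ with a signal sequence $y$ possible under both $x$ and $x'$. Then $g(\mu,\bar yy)$ would take two values.

For $T\subseteq\mc{X}^\ell$, let $\beta(T)$ be the largest $Q^\ell$-mass of an independent subset of $T$. Summing over messages gives
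\[
\sum_{\bar x}Q^\ell\big(S(\bar x,\bar y)\cap T\big)\le M\beta(T).
\]
Let $P(\bar x|\bar y)$ be the conditional law of $\bar{\bd{x}}$ given $\bar{\bd{y}}$. For every $\tau>0$, \eqref{eq:safe} now yields
\begin{equation}\label{eq:oneshot}
\begin{split}
1-P_e(\ell)\le{}&\Pr[P(\bar{\bd{x}}|\bar{\bd{y}})>\tau]+Q^\ell(T^c)\\
&+\tau M\beta(T).
\end{split}
\end{equation}

Choose $\kappa$ attaining $H_k^\star$, fix $\delta>0$, and take $\tau=2^{-(n-\ell)H_k^\star+\delta n}$. The first term tends to zero by Chebyshev's inequality. If $\alpha>0$, take $T=T_\gamma^\ell$ with $\gamma$ small. Then $Q^\ell(T^c)\to0$, and the definition of $C(G,Q)$ gives $\beta(T)\le2^{-\ell(\bar H(G,Q)-\delta)}$ for large $n$. If $\alpha=0$, take $T=\mc{X}^\ell$ and use $\beta(T)\le1$. In both cases the last term vanishes at rates below $(1-\alpha)H_k^\star+\alpha\bar H(G,Q)-2\delta$. Let $\delta\to0$. \hfill$\blacksquare$

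\subsection{The extremal source: Theorem \ref{th:main}}

From \eqref{eq:theta} we have $0<\pi\le e^{-m}$. Also $0<\theta\le\frac12$, because $1+(q-1)\pi\le(1+\pi)^{q-1}\le2^{q-1}$. The number $\rho=1-(1-\theta)^{q-1}$ satisfies
\begin{equation}\label{eq:balance}
\frac{\rho}{q-1}=(1-\rho)\pi,\qquad\rho\le qe^{-m}\le\frac18 .
\end{equation}

The graph $\mc{G}_1$ consists of $m+1$ disjoint cliques of size $q$, and the signal says nothing about player 2. So the term $k=1$ of $R_\chi$ is $\log r+\log q$. The term $k=2$ is $\log r$, because $P_1$ is pure and $\mc{G}_2$ is complete. Thus $R_\chi=\log r+\log q$. The graph $G$ consists of $m+1$ disjoint cliques of size $rq$, one for each row.

\emph{Lower bound.} The value $p(x)$ is $1/(q-1)$ in the rows $i\ge1$. It is $\theta$ for the actions $(0,c)$ with $c\ne0$, and $1$ for $(0,0)$. Among the profiles that contain the planned action of player 2, select one as follows.
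\begin{itemize}
\item If some $(0,c)$ with $c\ne0$ is open, choose uniformly among the open actions of this kind.
\item Otherwise, if some action in a row $i\ge1$ is open, choose uniformly among the open actions in those rows.
\item Otherwise choose $(0,0)$.
\end{itemize}
Each $(0,c)$ with $c\ne0$ is selected with probability $\rho/(q-1)$, and $(0,0)$ with probability $(1-\rho)\pi$. These are equal by \eqref{eq:balance}. The remaining actions are equally likely by symmetry, and the selected action is independent of the action of player 2. So the resulting reachable law $Q$ is constant on each clique of $G$.

An independent set of $G^\ell$ contains at most one sequence for each sequence of rows. Hence $\beta(\mc{X}^\ell)\le(rq)^{-\ell}$.

Let $\kappa$ ignore the draw and play uniformly in row $1$. Then $P(\bar{\bd{x}}|\bar{\bd{y}})=(2r)^{-(n-\ell)}$ almost surely. Taking this value for $\tau$ and $T=\mc{X}^\ell$ in \eqref{eq:oneshot} proves \eqref{eq:finite}. This gives the lower bounds in parts 2 and 3.

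\emph{Upper bound.} Write $(i_t,c_t)$ for the actions of player 1. The signals reveal the rows. Sending $c^n$ and the actions of player 2 therefore makes no error and has rate $R_\chi$. This proves part 2.

For part 3, the message has three pieces. The first lists the actions of player 2, at rate $\log r$. If player 2 deviates, player 1 always plays $(0,0)$ and the decoder below is always correct. So let player 1 use a deterministic deviation. From now on, table entries refer to the planned action of player 2.

The second piece removes the erasures. Let $w_t=c_t$ if $i_t=0$, and $w_t=0$ otherwise. The decoder estimates $w^n$ by reading every $*$ as $(0,0)$. The estimate can be wrong only at stages where some $(0,c)$ with $c\ne0$ has the table entry $*$. The number of these stages is binomial with parameters $n$ and $\rho$, so it is at most $2qe^{-m}n$ with probability tending to one. Color $\F_q^n$ greedily so that vectors at Hamming distance at most $4qe^{-m}n$ get different colors. This uses at most $2^{n\eta}$ colors. The encoder sends the color of $w^n$, and on the above event the decoder recovers $w^n$.

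The third piece is $\Lambda c^n$, where $\Lambda:\F_q^n\to\F_q^\nu$ is linear. Here $\delta>0$ is fixed and $\nu$ is the least integer such that
\[
q^\nu\ge2^{n-\ell}q^\ell2^{2\delta n}.
\]
The decoder looks for a unique vector with this image that agrees with $w^n$ at the stages in row $0$ and lies in the announced pair at every other stage. Let $\Delta_t$ be the decoy minus $c_t$ if $i_t\ge1$, and let $\Delta_t=0$ otherwise. Once $w^n$ is known, an error requires a nonzero $d\in\ker\Lambda$ such that
\begin{equation}\label{eq:d}
d_t\in\{0,\Delta_t\}\quad\text{for all }t.
\end{equation}

Put $s=\lceil\sqrt n\,\rceil$. Given $0\le\sigma\le n$ and values $(\Delta_t)_{t\le\sigma-\ell}$, let $D_\sigma$ be the set of vectors that satisfy \eqref{eq:d} for $t\le\sigma-\ell$ and have exactly $s$ nonzero entries after position $\sigma$. There are at most $(n+1)q^n$ such sets. For large $n$ each satisfies
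\[
|D_\sigma|\le2^{n-\ell}q^\ell(nq)^s\le q^\nu2^{-\delta n}.
\]

We use the standard list-size argument for linear codes \cite{ZP}. Choose $\Lambda$ uniformly and fix an integer $L>(1+\log q)/\delta$. The kernel contains $L$ linearly independent members of a given $D_\sigma$ with probability at most $2^{-\delta nL}$. It contains a nonzero vector of weight below $s$ with probability at most $(nq+1)^sq^{-\nu}\to0$. For large $n$ we can therefore fix $\Lambda$ so that every nonzero kernel vector has weight at least $s$, and every set $D_\sigma$ contains at most $q^L$ kernel vectors.

A nonzero kernel vector that satisfies \eqref{eq:d} then lies in the realized set $D_\sigma$ for some $\sigma$. This set is determined by $\omega_1,\dots,\omega_\sigma$. Condition on these draws and fix $d\in D_\sigma\cap\ker\Lambda$. At each of the $s$ stages $t>\sigma$ with $d_t\ne0$, condition \eqref{eq:d} requires the table to give some action $(i,c)$ with $i\ge1$ the decoy $c+d_t$. These events are independent, and each has probability $1-\pi$. Hence
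\[
P_e(\ell)\le o(1)+(n+1)q^L(1-\pi)^s\to0 .
\]
The limiting rate is at most $\log r+\eta+(1-\alpha)+\alpha\log q+2\delta$. Let $\delta\to0$. \hfill$\blacksquare$

\section{Application to games}

\textbf{Capacity and delay.} As in \cite{LL1}, a mediator reports the action profiles to the players. Suppose that it has a noiseless link of $C_0$ bits per stage and that the monitoring is that of $\mathsf{L}(q,r,m)$, with $\log(2r)<C_0<\log(qr)$. By \eqref{eq:finite}, a code of length $n\ge\ell$ with error probability at most $1/2$ must satisfy
\[
n\ge\frac{\ell\log(q/2)-1}{C_0-\log(2r)} .
\]
The players thus have to wait for a number of stages proportional to the foresight, with a factor that grows with the chromatic number.

For a numerical example, take $r=1$, $q=256$, $m=20$ and the capacity $C_0=1.7$ used in \cite{LL1}. Then $R_\chi=8$ and
\[
1+7\alpha\le R(\alpha)\le1+7\alpha+10^{-4}.
\]
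Reliable reporting is possible if $\alpha\le0.0999$. If $\alpha>0.1$, the error probability of every sequence of codes tends to one.

\textbf{A small game.} Let $K=1$, with actions $\Z_5\cup\{\circ\}$. The action $c\in\Z_5$ gives the signal $c$ or $c+1$ with equal probability, and $\circ$ is observed perfectly. Each signal is compatible with at most two actions, and uniform play on $\Z_5$ shows that $H^\star=1$.

Select an open action of $\Z_5$ uniformly if there is one, and $\circ$ otherwise. This gives a reachable law $Q$ that has $Q(\circ)=1/32$ and is constant on $\Z_5$. Independent sets in the $s$th power of the pentagon have at most $5^{s/2}$ elements \cite{Lov}. Counting separately for each set of positions of $\circ$ gives $C(G,Q)\le h(\frac1{32})+\frac{31}{64}\log5$, so $\bar H(G,Q)\ge\frac{31}{64}\log5$. Theorem \ref{th:conv} yields
\[
R(\alpha)\ge1+0.124\,\alpha .
\]
The square of the pentagon is $5$-colorable, so $R(1)\le\frac12\log5<\log3=R_\chi$. Thus even full foresight does not make $R_\chi$ optimal for every source.

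\textbf{A publicly known state.} The tables can also model a state of nature that all the players know and the mediator does not. The decoder then knows the tables too. The next result shows that the cost of foresight persists in this case. It applies to any graph, once the actions are replicated, and needs no action with a deterministic signal.

\begin{proposition}
Let $W_0$ be a channel on an action set $\mc{A}$, with confusability graph $G_0$ and smallest positive entry $p$. Let $K=1$ and $\mc{X}=\{1,\dots,m\}\times\mc{A}$, and let $(i,a)$ give the signal $(i,y)$ with $y\sim W_0(\cdot|a)$. Put $\xi=1-(1-p^2)^m$. Whether or not the decoder is given all the tables,
\[
\alpha\,\xi\,R_W(G_0)\le R(\alpha)\le R_W(G_0).
\]
\end{proposition}

\begin{IEEEproof}
A proper coloring of $G_0^n$ gives the upper bound. Now consider codes of rate below $\alpha\xi'R_W(G_0)$, where $\xi'<\xi$, and put $s=\lceil\xi'\ell\rceil$. For large $n$ we have $M<\chi(G_0^s)$.

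Choose a set $J$ of $s$ stages among the last $\ell$, and rows $(i_t)_{t\in J}$. Restrict $f$ to the sequences that use these rows on $J$ and a fixed action elsewhere. This restriction is not a proper coloring of $G_0^s$. So two distinct such sequences have the same message, and their letters $a_t,a'_t$ are equal or adjacent for all $t\in J$. Associate with this choice of $J$ and rows the box
\[
\{z_t(i_t,a_t)=z_t(i_t,a'_t)\text{ for all }t\in J\}.
\]
Each requirement concerns one variable $\zeta_{t,i}=z_t(i,\cdot)$ and has probability at least $p^2$.

By Lemma \ref{lem:perc}, some box occurs with probability at least $\Pr[\mathrm{Bin}(\ell,\xi)\ge s]$, which tends to one. On that event two distinct sequences have the same message and the same signals. The decoder errs on one of them, even if it knows the tables. The deviator plays the fixed action in the first $n-\ell$ stages, finds such a sequence, and completes it.
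\end{IEEEproof}

\section{Conclusion}

The chromatic term of resilient source coding is never needed against sublinear foresight, where a worst-case conditional entropy is optimal. Against full foresight it can be exactly necessary, and for the sources constructed here the rate in between is affine up to an arbitrarily small error. This cost is specific to deterministic codes. If the encoder and the decoder shared a random key hidden from the deviator, then by \eqref{eq:typ} random binning would achieve $H^\star$ for every $\alpha$.

The converses use the independence of the table entries, whereas the proof of Theorem \ref{th:ach} allows any joint law of the entries within a stage. We do not know $R(\alpha)$ for a general source when $\alpha>0$, nor whether it is always affine in $\alpha$.

\end{document}
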